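# A Short Proof of the Margin Distribution Bound for Cascaded Deep Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Lv, Yang and Zhou that bounds the generalization gap of a cascaded deep forest by $\mathcal O\big(\frac{\ln m}{m}+\lambda\sqrt{\frac{\ln m}{m}}\big)$, where $\lambda$ is the standard deviation of the training margins divided by their mean. The proof uses Hoeffding's inequality, one union bound and two elementary lemmas. The printed theorem omits a factor $144$ that its own derivation requires in the complexity term. We prove it with this factor restored, every other constant unchanged, and two of its terms deleted. A correction is unavoidable: we show that the bound is false for every factor below $4/3$.

## 1 Introduction

Deep forests [1] learn representations layer by layer, with tree ensembles in place of neural units. To explain why they generalize, Lv, Yang and Zhou [2] modeled the cascade as a convex combination of hypotheses from a growing chain of families. Their main theorem says that the generalization gap decays at nearly the rate $1/m$ when the training margins are concentrated around their mean. It also says that a complex layer costs little if its weight is small.

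Their argument adapts that of Gao and Zhou [3]. It derives a Bernstein-type inequality for randomly sampled sub-ensembles and invokes an empirical Bernstein inequality. It then counts sub-ensembles according to how often they use each layer, and transfers a sample variance from the sub-ensemble back to the full model. We keep the random sampling and remove these four steps.

### 1.1 Our results

Let $F=\sum_{t=1}^T\alpha_th_t$ with $h_t\in\mathcal H_t$, let $S$ be a sample of size $m$, and let $r\in(0,1]$. Write

$$
\hat R=\Pr_S[yF(x)<r],\qquad M=\mathbb E_S[yF(x)],\qquad \lambda=\frac{\sqrt{\operatorname{Var}_S[yF(x)]}}{|M|},
$$

$$
A=\sum_{t=1}^T\alpha_t|\mathcal H_t|,\qquad \mu_c=\frac{c\,\ln m\,\ln(2A)}{r^2}+\ln\frac2\delta,\qquad d=\frac{2}{1-M^2+r/9},
$$

with $\lambda=\infty$ if $M=0$. Theorem 1 of [2] asserts, with $c=1$, that with probability at least $1-\delta$,

$$
\Pr_{\mathcal D}[yF(x)<0]\le\inf_{r\in(0,1]}\left[\hat R+\frac1{m^d}+\frac{3\sqrt{\mu_c}}{m^{3/2}}+\frac{7\mu_c}{3m}+\lambda\sqrt{\frac{3\mu_c}{m}}\right].\tag{1}
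$$

Since $F$ is learned from $S$, the analysis in [2] treats all such $F$ simultaneously.

**The constant.** The derivation in [2] samples $n$ hypotheses. This contributes $n\ln(2A)$ to $\mu_c$ and leaves a sampling error of $\exp(-nr^2d/144)$. That error equals the term $m^{-d}$ in (1) when $n=144\ln m/r^2$, whereas [2] substitutes $n=\ln m/r^2$. The derivation therefore calls for $c=144$, which is also the constant in the corresponding theorem of [3]. We do not prove (1) with $c=1$, because Theorem 2 shows that it is false for every $c<4/3$.

**Margin distribution.** Theorem 1 proves (1) with $c=144$, and without its second and third terms. The ratio $\lambda$ enters through a deterministic inequality for the ramp function, which holds whatever the size and sign of $M$. It replaces an approximate equality in [2].

**Mixture coefficients.** We list the hypotheses layer by layer and give the $j$-th one the weight $(2j)^{-2}$. One weighted union bound then covers all margins $r$ and all coefficients $\alpha$. The depth $T$ never enters, whereas the count in [2] produces a factor $T^n$ that (1) does not account for.

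### 1.2 Additional related work

Bounding the error of a vote through a sampled sub-ensemble is due to Schapire et al. [4]. Langford, Seeger and Megiddo [5] combined this idea with a product prior and a relative-entropy bound. Our Steps 1 and 2 are an elementary variant of their argument, in which the Occam's razor bound (see [6]) replaces the PAC-Bayes theorem. Complexity terms weighted by mixture coefficients come from Cortes, Mohri and Syed [7].

Breiman [8] bounded the error of a random forest by the population version of $\lambda^2$, using Chebyshev's inequality. Lemma 1 is a variant of that observation for the ramp function, a standard tool of margin theory [9]. For a single hypothesis class, Larsen and Schalburg [10] and Høgsgaard [11] obtain optimal logarithmic factors by means of Rademacher complexity, the latter when the empirical margin error is zero. Those bounds have unspecified constants and involve neither $\lambda$ nor the mixture coefficients.

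Our counterexample follows the scheme of Grønlund et al. [12], in which a vote over random hypotheses errs on under-sampled points. We use biased hypotheses in order to control the leading constant and the margin variance.

## 2 Cascaded Deep Forest

Layer $t$ of a cascade applies a forest block $g_t$ to the input together with the weighted outputs of the earlier layers:

$$
h_t(x)=g_t\Big(\Big[x,\sum_{l<t}\alpha_lh_l(x)\Big]\Big),\qquad F=\sum_{t=1}^T\alpha_th_t .
$$

As in [2, Section 3], the analysis uses only the following abstraction. The labels are $\pm1$. The families $\mathcal H_1\subseteq\dots\subseteq\mathcal H_T$ are nonempty finite sets of measurable functions $\mathcal X\to[-1,1]$, fixed before the sample is drawn. An *additive model* is a sum $F=\sum_t\alpha_th_t$ with $h_t\in\mathcal H_t$, $\alpha_t\ge0$ and $\sum_t\alpha_t=1$.

The sample $S$ consists of $m$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$. The subscript $S$ refers to a uniformly random one of these $m$ examples. We abbreviate the margin $yF(x)$ to $Z$.

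## 3 Generalization Analysis

Let $\operatorname{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$ be the binary relative entropy, which is jointly convex in $(q,p)$. We use Hoeffding's inequality [13, Theorem 1] in two standard forms. For the average $\bar X$ of $n$ i.i.d. variables and any $s>0$,

$$
\Pr\big[n\operatorname{kl}(\bar X\,\|\,\mathbb E\bar X)>s\big]\le2e^{-s}\qquad\text{if the variables lie in }[0,1],\tag{2}
$$

$$
\Pr\big[\bar X-\mathbb E\bar X\ge s\big]\le e^{-ns^2/2}\qquad\text{if the variables lie in }[-1,1].\tag{3}
$$

The bound (3) also holds for the lower tail.

The first lemma brings in the margin ratio.

**Lemma 1.** *Let $\phi(z)=\min\{1,\max\{0,1-z/r\}\}$. Then $(1-\hat R)\,\mathbb E_S[\phi(Z)^2]\le\lambda^2$.*

**Proof.** We may assume $M\ne0$. For every $z$ we have $|\phi(z)-\phi(M)|\le|1-z/M|$:

- If $z/M\le0$, the right side is at least $1$.
- If $z$ and $M$ are both negative, the left side is $0$.
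- If $0<M\le r$, then $\phi$ is Lipschitz with constant $1/r\le1/M$.
- If $M>r$ and $z>0$, the left side is $\max\{0,1-z/r\}\le\max\{0,1-z/M\}$.

Hence

$$
\operatorname{Var}_S[\phi(Z)]\le\mathbb E_S[(\phi(Z)-\phi(M))^2]\le\mathbb E_S[(1-Z/M)^2]=\lambda^2 .
$$

Since $\phi(Z)=0$ unless $Z<r$, Cauchy–Schwarz gives $(\mathbb E_S[\phi(Z)])^2\le\hat R\,\mathbb E_S[\phi(Z)^2]$. So the variance is at least $(1-\hat R)\,\mathbb E_S[\phi(Z)^2]$. ∎

The second lemma takes the place of the empirical Bernstein inequality. Its factor $1-p$ will match the factor $1-\hat R$ in Lemma 1.

**Lemma 2.** *If $\operatorname{kl}(q\|p)\le\kappa$, then $p\le q+2\kappa+\sqrt{2\kappa\,q(1-p)}$.*

**Proof.** We may assume $\Delta=p-q>0$. Then

$$
\kappa\ge\operatorname{kl}(q\|p)=\int_q^p\frac{s-q}{s(1-s)}\,ds\ge\frac{\Delta^2}{2p(1-q)}=\frac{\Delta^2}{2\big(\Delta+q(1-p)\big)} .
$$

Thus $\Delta(\Delta-2\kappa)\le2\kappa\,q(1-p)$, which implies the claim. ∎

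**Theorem 1.** *Let $\delta\in(0,1)$ and write $\mu=\mu_{144}$. With probability at least $1-\delta$ over $S$, every additive model $F$ satisfies*

$$
\Pr_{\mathcal D}[yF(x)\le0]\le\inf_{r\in(0,1]}\left[\hat R+\frac{7\mu}{3m}+\lambda\sqrt{\frac{3\mu}{m}}\right].
$$

**Proof.** For $m\le2$ we have $7\mu/(3m)>1$, so assume $m\ge3$.

*Step 1: one union bound.* List $\mathcal H_T$ as $v_1,v_2,\dots$ so that each $\mathcal H_t$ is an initial segment. For every $n\ge1$ and every sequence of indices $J=(j_1,\dots,j_n)$, put

$$
G_J=\frac1n\sum_{i=1}^nv_{j_i},\qquad w_J=\prod_{i=1}^n(2j_i)^{-2},\qquad\beta_n=\sqrt{\frac{2\ln m}{n+1}} .
$$

Let $p_J$ and $q_J$ be the probabilities of the event $yG_J(x)\le\beta_n$ under $\mathcal D$ and $S$, respectively. The weights satisfy $\sum_Jw_J\le\sum_{n\ge1}(\pi^2/24)^n<1$. So by (2), with probability at least $1-\delta$,

$$
m\operatorname{kl}(q_J\|p_J)\le\ln\frac{2}{\delta w_J}=2\sum_{i=1}^n\ln(2j_i)+\ln\frac2\delta\qquad\text{for all }J.\tag{4}
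$$

Fix a sample satisfying (4), and then any $F$ and $r$.

*Step 2: averaging.* Take $n=\lfloor72\ln m/r^2\rfloor$, $\beta=\beta_n$ and $\eta=2/m$. Then

$$
\beta\le r/6,\qquad nr^2\ge54,\qquad e^{-n\beta^2/2}=e^{\beta^2/2}/m\le\eta .
$$

Draw layers $t_1,\dots,t_n$ independently according to $\alpha$, and let $j_i\le|\mathcal H_{t_i}|$ be the index of $h_{t_i}$. Put $p=\mathbb E_J[p_J]$ and $q=\mathbb E_J[q_J]$. Averaging (4), and using the convexity of $\operatorname{kl}$ and the concavity of $\ln$, we get

$$
m\operatorname{kl}(q\|p)\le2n\ln(2A)+\ln(2/\delta)\le\mu .\tag{5}
$$

*Step 3: comparison at a single example.* Fix $(x,y)$ and let $\psi=\Pr_J[yG_J(x)\le\beta]$. We claim that

$$
\mathbf 1[Z\le0]-\eta\;\le\;\psi\;\le\;\eta+\min\Big\{\mathbf 1[Z<r],\ \tfrac32\phi(Z)^2\Big\}.\tag{6}
$$

The variable $yG_J(x)$ is an average of $n$ i.i.d. variables in $[-1,1]$ with mean $Z$. If $Z\le0$, then (3) gives $\psi\ge1-\eta$, and the minimum equals $1$. If $Z\ge r/3$, then $Z\ge2\beta$ and (3) gives $\psi\le\eta$. If $0<Z<r/3$, then $\phi(Z)^2=(1-Z/r)^2\ge4/9\ge24/(nr^2)$. In this last case, $yG_J(x)\le\beta$ forces $1-yG_J(x)/r\ge5/6$, so Markov's inequality gives

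$$
\psi\le\frac{36}{25}\,\mathbb E_J\Big[\Big(1-\frac{yG_J(x)}r\Big)^2\Big]\le\frac{36}{25}\Big(\phi(Z)^2+\frac1{nr^2}\Big)\le\frac32\phi(Z)^2 .
$$

Together with $0\le\psi\le1$, this proves (6). Since $p=\mathbb E_{\mathcal D}[\psi]$ and $q=\mathbb E_S[\psi]$, it follows from (6) and Lemma 1 that

$$
\Pr_{\mathcal D}[Z\le0]\le p+\eta,\qquad q\le\hat R+\eta,\qquad q(1-\hat R)\le\tfrac32\lambda^2+\eta .\tag{7}
$$

*Step 4: conclusion.* If $p>\hat R$, then $q(1-p)\le\frac32\lambda^2+\eta$. So (5), (7) and Lemma 2 give

$$
\Pr_{\mathcal D}[Z\le0]\le\hat R+2\eta+\frac{2\mu}m+\sqrt{\frac{2\mu}m\Big(\frac32\lambda^2+\eta\Big)}\le\hat R+\frac{2\mu+2\sqrt\mu+4}m+\lambda\sqrt{\frac{3\mu}m}.
$$

If $p\le\hat R$, the same bound follows from the first inequality in (7). Finally, $\mu\ge144\ln2>81$, so $2\sqrt\mu+4\le\mu/3$. ∎

**Remark 1.** If we omit the concavity step in (5), the proof gives Theorem 1 with $\ln(2A)$ replaced by $\sum_t\alpha_t\ln(2|\mathcal H_t|)$. This can be much smaller when the late layers are complex and lightly weighted.

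**Remark 2.** If $F$ is fixed before the sample is drawn, then (1) holds exactly as printed. Take $p=\Pr_{\mathcal D}[Z\le0]$, $q=\Pr_S[Z\le0]$ and $\kappa=\ln(2/\delta)/m$. For every $r$ we have $q\le\hat R$ and $q\le\mathbb E_S[\phi(Z)^2]$. As in Step 4, (2) and the two lemmas give $p\le\hat R+2\kappa+\lambda\sqrt{2\kappa}$ for all $r$, with probability at least $1-\delta$.

## 4 Necessity of a Larger Constant

This section plays no part in the proof of Theorem 1. It shows that the printed constant cannot be kept when $F$ depends on the sample. The example belongs to the setting of Section 2, in which (1) is asserted. We make no claim that the training algorithm of [2] returns it.

**Theorem 2.** *Fix $c\in(0,4/3)$ and $\delta\in(0,1)$. For all large $m$ there are a distribution $\mathcal D$ and finite families $\mathcal H_1\subsetneq\dots\subsetneq\mathcal H_T$ such that, with probability $1-o(1)$ over $S$, some additive model violates (1).*

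**Proof.** Fix $\gamma\in(0,1)$ so small that

$$
\tau:=\frac{c}{2\gamma^2}\ln\frac1{1-\gamma^2}<\frac23 .
$$

This is possible because $\tau\to c/2$ as $\gamma\to0$. Since $3\tau<2$, we can then fix $b$ so large that

$$
a:=b+\sqrt{2b}\;>\;b+\frac{7\tau}3+\sqrt{3\tau b}.\tag{8}
$$

All asymptotics below are as $m\to\infty$. Let $k\sim\ln^2m$ be an odd integer, and put

$$
u=\Big\lfloor\frac m{a\ln m}\Big\rfloor,\qquad\ell=\lfloor b\ln m\rfloor,\qquad T=m^3,\qquad\varepsilon=\frac{k\ln m}m .
$$

Let $\mathcal D$ be uniform on $\mathcal X=\{1,\dots,u\}$, with every label equal to $1$.

*Under-sampled points.* A given point occurs exactly $\ell$ times in $S$ with probability

$$
\sigma=\binom m\ell u^{-\ell}(1-1/u)^{m-\ell}=m^{\,b\ln(a/b)+b-a+o(1)},
$$

by Stirling's formula. The inequality $\ln(1+s)>s-s^2/2$ at $s=\sqrt{2/b}$ gives $b\ln(a/b)+b-a>-1$. Hence $u\sigma$ grows like a positive power of $m$.

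Two given points both occur exactly $\ell$ times with probability

$$
\binom m\ell\binom{m-\ell}\ell u^{-2\ell}(1-2/u)^{m-2\ell}\le\sigma^2(1-1/u)^{-2\ell}=(1+o(1))\sigma^2 .
$$

So the number of points occurring exactly $\ell$ times has mean $u\sigma$ and variance $o(u^2\sigma^2)$. By Chebyshev's inequality, there are at least $k$ such points with probability $1-o(1)$. Let $K$ consist of the first $k$ of them.

*The hypotheses.* Consider a random function $v:\mathcal X\to\{-1,1\}$ with independent values of mean $\gamma$. Its sum over any given $k$-set equals $-1$ with probability

$$
\rho=\binom k{(k-1)/2}2^{-k}(1-\gamma^2)^{(k-1)/2}(1-\gamma),\qquad\text{so}\qquad\ln\frac1\rho\sim\frac k2\ln\frac1{1-\gamma^2}.
$$

Draw $N=\lceil2T/\rho\rceil$ such functions, independently of each other and of $S$. Let $\mathcal H_t$ consist of these functions and the constants $1/2,\dots,1/(t+1)$, which serve only to make the inclusions strict. Since $A\le N+T$ and $\ln T=o(k)$,

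$$
\ln(2A)\le(1+o(1))\,\frac k2\ln\frac1{1-\gamma^2}.\tag{9}
$$

Given $S$, the number of draws whose sum over $K$ is $-1$ is binomial with mean at least $2T$. It is therefore at least $T$ with probability $1-o(1)$. Let $h_1,\dots,h_T$ be the first $T$ such draws, and let $F=\frac1T\sum_th_t$.

Given $S$ and the positions of these draws, the $h_t$ are i.i.d. Their mean is $\gamma$ outside $K$ and, by symmetry, $-1/k$ on $K$. By (3), except with probability at most $2ue^{-m/2}$,

$$
|F+1/k|\le1/m\ \text{ on }K,\qquad|F-\gamma|\le1/m\ \text{ outside }K.\tag{10}
$$

By Fubini's theorem, we can fix the $N$ functions so that such $K$ and $F$ exist with probability $1-o(1)$ over $S$ alone.

*The violation.* Take $r=\gamma-1/m$. By (10), $F$ is negative on $K$ and at least $r$ elsewhere. Therefore

$$
\Pr_{\mathcal D}[yF(x)<0]=\frac ku\sim a\varepsilon,\qquad\hat R=\frac{k\ell}m\sim b\varepsilon .
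$$

Moreover, $M\to\gamma$ and $\operatorname{Var}_S[F]\le\mathbb E_S[(F-\gamma)^2]\le(\gamma+o(1))^2\hat R+m^{-2}$. Thus $\lambda^2\le(b+o(1))\varepsilon$.

By (9), $\mu_c/m\le(\tau+o(1))\varepsilon$. Since $d\ge9/5$, the terms $m^{-d}$ and $3\sqrt{\mu_c}/m^{3/2}$ are both $o(\varepsilon)$. The right side of (1) is therefore at most

$$
\Big(b+\frac{7\tau}3+\sqrt{3\tau b}+o(1)\Big)\varepsilon .
$$

By (8), this is smaller than the left side for large $m$. ∎

## 5 Conclusion

The margin distribution bound for cascaded deep forests follows from Hoeffding's inequality and a single weighted union bound. The margin ratio comes from a pointwise property of the ramp function, and the mixture coefficients come from the order in which the hypotheses are listed. The bound holds with $c=144$ and fails with the printed value $c=1$. We have not determined the best constant, which lies between $4/3$ and $144$.
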